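# Efficient real boosting by linear votes must raise the weights of correctly classified examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discrete AdaBoost never raises the weight of an example that its last weak hypothesis classified correctly. Nock and Nielsen pointed out that AdaBoost$_{\mathbb R}$, their extension to real-valued weak hypotheses, breaks this rule. We prove that breaking it is necessary for boosters that reweight a fixed sample, output a linear vote, and must cope with every weak learner of normalized margin at least $\gamma$, including those that remember past calls. For $\gamma\le 1/8$, any such booster that keeps the rule needs $(1/\varepsilon)^{\Omega(\min\{1/\gamma,\ \ln(1/\varepsilon)/\ln\ln(1/\varepsilon)\})}$ calls to reach true risk $\varepsilon$, whatever its sample size, computing power and leveraging coefficients. This is not polynomial in $1/\gamma$ and $1/\varepsilon$. In the same model, we determine the optimal exponent of the empirical margin error under any cap on the growth of a weight as a function of the example's last margin. In particular, the reweighting threshold of AdaBoost$_{\mathbb R}$ can be roughly halved for small $\gamma$, and any further reduction lowers the exponent. A nonlinear vote, by contrast, can keep both the rule and AdaBoost's bound on the empirical risk.

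*Keywords:* AdaBoost; Boosting; Real-valued weak hypotheses; Lower bounds

## 1. Introduction

Boosting is usually explained through its weights: after each call to the weak learner, the misclassified examples become heavier and the others become lighter. For discrete AdaBoost [7], this is an exact description. Nock and Nielsen [10] stress that it fails for their real generalization, AdaBoost$_{\mathbb R}$. There, a correctly classified example gains weight whenever its normalized confidence is below the weighted average margin of the weak hypothesis. They present this as one of the conceptual differences between real and discrete boosting.

In this paper, we ask whether the difference belongs to their algorithm or to the problem. Say that a booster obeys the *sign rule* if it never raises the weight of an example that the last hypothesis got right. This looks like a mild constraint. Misclassified examples may be reweighted without limit. Moreover, all leveraging coefficients may be chosen at the end, so that troublesome hypotheses can be dropped in hindsight.

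Our first result is that, against worst-case weak learners, a booster with the sign rule and a linear vote needs superpolynomially many calls. For a weak margin $\gamma=1/\ln(1/\varepsilon)$, we give a noise-free problem on which AdaBoost$_{\mathbb R}$ reaches true risk $\varepsilon$ in $O(\ln^3(1/\varepsilon))$ calls, while every such booster needs $\exp(\Omega(\ln^2(1/\varepsilon)/\ln\ln(1/\varepsilon)))$.

Our second result says how much upward reweighting is needed. For any cap on the factor by which a weight may grow, we find the best error exponent that linear votes can guarantee. It is attained by the best exponential update that fits under the cap. As a consequence, the curve that appears as a proof device in [10, Lemma 2] is a barrier for all boosters in our model: the exponent of AdaBoost$_{\mathbb R}$ can be kept iff the cap is nowhere below that curve.

Section 2 gives the model and discusses earlier work. Section 3 contains the results and their proofs, and Section 4 concludes.

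## 2. Definitions and related work

We write $[n]=\{1,\dots,n\}$. A sample $\mathcal S$ consists of $m$ examples $(\boldsymbol x_i,y_i)\in\mathcal X\times\{-1,+1\}$, and $\boldsymbol u$ is the uniform distribution on it. The true risk of $H:\mathcal X\to\mathbb R$ under a distribution $D$ is $\mathbf{Pr}_D[\operatorname{sign}H(\boldsymbol x)\ne y]$. As in [10], a weak hypothesis $h_t$ obtained for the weights $\boldsymbol w_t$ is measured by

$$h_t^\star=\max_i|h_t(\boldsymbol x_i)|,\qquad b_{t,i}=y_ih_t(\boldsymbol x_i)/h_t^\star,\qquad \mu_t=\sum_i w_{t,i}b_{t,i}.$$

A *$\gamma$-weak learner* answers every call with a hypothesis such that $\mu_t\ge\gamma$. It may be randomized and may remember earlier calls. A *booster* is any procedure of the form given in Fig. 1. It may be randomized, may know $\gamma$ and $T$, and has unlimited computing power.

> **Input:** sample $\mathcal S$. Set $\boldsymbol w_1=\boldsymbol u$.
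>
> **For** $t=1,\dots,T$: submit $\boldsymbol w_t$, receive $h_t$, and choose a distribution $\boldsymbol w_{t+1}$ on $\mathcal S$.
>
> **Output:** a *linear vote* $H=\sum_t a_th_t/h_t^\star$, with any $\boldsymbol a\in\mathbb R^T$ chosen after the last call.

Fig. 1. The boosters considered in this paper.

For $0\le\theta<\gamma$, the *margin error* $\nu_\theta(\boldsymbol a)$ is the fraction of examples with $\sum_ta_tb_{t,i}\le\theta\|\boldsymbol a\|_1$. Thus $\nu_0$ is the empirical risk, with ties counted as errors.

A *cap* is any function $F:[-1,1]\to[1,\infty]$. A booster *obeys* $F$ if

$$w_{t+1,i}\le F(b_{t,i})\,w_{t,i}\quad\text{whenever }F(b_{t,i})<\infty. \tag{1}$$

The cap with *threshold* $\tau\in[0,1)$ equals $1$ for $b>\tau$ and $\infty$ elsewhere. The *sign rule* is the cap with threshold $0$. Discrete AdaBoost obeys it. AdaBoost$_{\mathbb R}$ multiplies $w_{t,i}$ by $(1-\mu_tb_{t,i})/(1-\mu_t^2)$, so its threshold in round $t$ is $\mu_t$. It guarantees [10, Eq. (14)]

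$$\nu_0\le\prod_{t=1}^T\sqrt{1-\mu_t^2}. \tag{2}$$

Condition (1) concerns the distributions actually submitted. Real AdaBoost [15] lowers the weights of correct examples before normalization, but normalization can then raise them.

Without a cap, the limits of boosting are well studied. Freund [6] showed that $\Theta(\gamma^{-2}\ln(1/\varepsilon))$ is the optimal number of calls for majority votes. Schapire's drifting games [14] extend his game to real values, and Wang and Kohn [18] found the limiting error of the unweighted real-valued vote when $\gamma^2T$ is held constant. Our weak learner is the usual adversary of these games. Alon et al. [1] separate weighted votes from general aggregation by a factor polynomial in $1/\gamma$.

Several restricted families have also been examined. Duffy and Helmbold [5] give conditions on a potential under which gradient descent fails to boost. Smooth boosters [4,16] bound the ratio between $\boldsymbol w_t$ and $\boldsymbol u$, and remain polynomial. Lower bounds for parallel boosting [9] restrict the number of adaptive rounds. To our knowledge, neither the cost of the sign rule nor the optimal exponent under (1) has been determined before.

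Some of our tools are borrowed. Sampling at a random dyadic rate to isolate one element of an unknown set comes from [2,17]. Weak hypotheses made of biased coins are classical [6,14], and falling back on the target concept is a device used, for example, in [9]. We also use the familiar averaging over cyclic shifts, and the $\varepsilon$-net theorem [3,8] in the following form.

**Fact 1.** *There is an absolute constant $c_0$ such that, for every distribution on $\mathbb R^T$ and every $0<p\le1/2$, a sample of $\lceil c_0(T/p)\ln(1/p)\rceil$ independent points meets all closed halfspaces of probability at least $p$, with probability at least $0.99$.*

## 3. Our bounds on reweighting

### 3.1. Basic properties

All our positive results rely on one observation. When an update loses total weight, the loss can be returned without pushing any additional example above its previous weight.

**Lemma 1.** *Let $\boldsymbol w$ be a distribution, and let $f_i>0$ satisfy $\sum_iw_if_i\le1$. Then there is a distribution $\boldsymbol w'$ with $w_if_i\le w_i'\le w_i\max\{1,f_i\}$ for all $i$.*

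**Proof.** The lower bounds sum to at most $1$ and the upper bounds to at least $1$. Take the convex combination of the two vectors that sums to $1$. □

Fix $\gamma\in(0,1)$, $\theta\in[0,\gamma)$ and a cap $F$. For $\alpha\ge0$, let

$$\Lambda(\alpha)=-\ln(\cosh\alpha-\gamma\sinh\alpha),\qquad C(\alpha)=\inf_{b\in[-1,1]}\{\ln F(b)+\alpha b\},$$

and define

$$E=\max_{\alpha\ge0}\big[\min\{\Lambda(\alpha),C(\alpha)\}-\alpha\theta\big]. \tag{3}$$

The bracket is continuous, vanishes at $0$ and tends to $-\infty$. So the maximum exists and $E\ge0$.

**Lemma 2.** *Some booster obeying $F$ guarantees $\nu_\theta\le e^{-ET}$ for every sample, every $T$ and every $\gamma$-weak learner.*

**Proof.** Let $\alpha$ attain (3), and put $\kappa=\min\{\Lambda(\alpha),C(\alpha)\}$ and $f(b)=e^{\kappa-\alpha b}$. By convexity,

$$\sum_iw_{t,i}f(b_{t,i})\le e^\kappa(\cosh\alpha-\mu_t\sinh\alpha)\le1 .$$

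Update the weights with Lemma 1. Since $\max\{1,f\}\le F$, the cap is obeyed. Take all $a_t=1$. An example with $\sum_tb_{t,i}\le\theta T$ has final weight at least $e^{(\kappa-\alpha\theta)T}/m=e^{ET}/m$, and the final weights sum to $1$. □

At $\theta=0$, every positive threshold gives $E>0$, so the error decreases exponentially. We now show what happens at threshold $0$.

### 3.2. The sign rule prevents polynomial boosting

**Theorem 1.** *Let $0<\gamma\le1/8$, let $n\ge2$ and $1\le s\le1/(8\gamma)$ be integers, and put $L=\lfloor\log_2n\rfloor+1$. There are a noise-free distribution $D$, with observations of $O(sn)$ bits, and a deterministic $\gamma$-weak learner with the following property. For every $m$, with probability at least $3/4$ over $\mathcal S\sim D^m$, every booster that obeys the sign rule and makes at most $n^s$ calls outputs a linear vote of true risk at least*

$$\frac1{256\,s^2\,n\,(6L)^{s-1}}. \tag{4}$$

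The idea is that an example classified correctly with minute confidence is asleep: its weight cannot grow, and it gains almost nothing in the vote. The weak learner wakes some examples by misclassifying them. It then classifies them with full confidence until the booster has taken nearly all weight off them, and puts them back to sleep. This is arranged along a tree so that, for any set of hypotheses the booster keeps, many examples are woken by one of them and sleep through the rest.

**Proof.** *The tree.* The *nodes* are the words over $[n]$ of lengths $1,\dots,s$. Their number $N$ is at least $n^s$. The ancestors of a node are its nonempty proper prefixes, and its subtree consists of itself and its extensions. The elder siblings of $(p,j)$ are the nodes $(p,j')$ with $j'<j$. We order the nodes lexicographically, with each node before its extensions.

*The distribution.* An observation $\boldsymbol x$ has the following independent fields:

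- its label $y$ and a sign $z$, both uniform in $\{-1,+1\}$;
- a flag, which is *special* with probability $1/16$ and *ordinary* otherwise;
- a depth $\ell\in[s]$, an index $j\in[n]$ and a colour $c\in[8s]$, all uniform;
- sets $A_1,\dots,A_{s-1}\subseteq[n]$. For each set, draw $k$ uniformly from $[L]$ and include each element independently with probability $2^{-k}$.

Define the set of nodes $V(\boldsymbol x)=A_1\times\dots\times A_{\ell-1}\times\{j\}$ if $\boldsymbol x$ is special, and $V(\boldsymbol x)=\emptyset$ otherwise.

*The hypotheses.* Let $v$ be a node, and suppose that each ancestor $p$ of $v$ has received a colour $c_p$. Put $W_v=\{\boldsymbol x:v\in V(\boldsymbol x)\}$. Let $P_v$ consist of the observations $\boldsymbol x$ that satisfy at least one of the following:

- (a) $\boldsymbol x$ is ordinary;
- (b) $V(\boldsymbol x)$ meets the subtree of an elder sibling of $v$;
- (c) $V(\boldsymbol x)$ contains an ancestor $p$ of $v$, and $c\ne c_p$.

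All nodes of $V(\boldsymbol x)$ have the same length and the same last letter, so $W_v\cap P_v=\emptyset$. Let $Z_v$ be the set of remaining observations. With $\lambda=\gamma/N$ and $\zeta=\lambda^{N+1}$, define

$$y\,g_v(\boldsymbol x)=\begin{cases}z\gamma&\text{on }W_v,\\ 1&\text{on }P_v,\\ \zeta&\text{on }Z_v.\end{cases}$$

Call $g_v$ *acceptable* for $\boldsymbol w$ if $\sum_iw_iy_ig_v(\boldsymbol x_i)\ge\gamma$. Writing $\boldsymbol w(P)$ for the total weight of the sample examples in $P$, we have

$$\boldsymbol w(P_v)\ge2\gamma\ \Longrightarrow\ g_v\text{ is acceptable for }\boldsymbol w. \tag{5}$$

*The weak learner.* It keeps a current node $v$, initially the first one. Given $\boldsymbol w$, it returns $g_v$ if this is acceptable. Otherwise it *leaves* $v$: it sets $c_v$ to a colour of least $\boldsymbol w$-weight within $W_v$, moves to the next node $v'$, and returns $g_{v'}$ if this is acceptable. If it is not, or if there is no next node, the weak learner returns the label field $y$ from then on. Since $|g_v|\le1$, this is a $\gamma$-weak learner against every booster.

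We need two lemmas. The first shows that the sign rule keeps the weak learner inside the tree.

**Lemma 3.** *If at most a quarter of $\mathcal S$ is special and the booster obeys the sign rule, then the first $N$ answers all have the form $g_v$.*

**Proof.** The first call is answered at the first node, by (a) and (5). Consider a later call, among the first $N$, at which a node $v$ is left with weights $\boldsymbol w$, and assume the claim for all earlier calls. The current node advances at most once per call, so the next node $v'$ exists. We must show that $g_{v'}$ is acceptable.

For an ancestor $p$ of $v$, let $\boldsymbol w^p$ be the weights with which $p$ was left. A hypothesis $g_r$ is correct outside $W_r$, so only weights in $W_r$ can grow after it is returned. We split the sample examples of $Z_v$ into three groups.

1. No node of $V(\boldsymbol x)$ precedes $v$. These examples are special and their weights have never grown. They weigh at most $1/4$ in total.

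2. The last node of $V(\boldsymbol x)$ preceding $v$ is an ancestor $p$ of $v$. Since $\boldsymbol x\notin P_v$, its colour is $c_p$. Its weight has not grown since $p$ was left. By the choice of $c_p$, these examples weigh at most $1/(8s)$ for each $p$.

3. The last node $r$ of $V(\boldsymbol x)$ preceding $v$ is not an ancestor of $v$. Then $r$ lies in the subtree of an elder sibling of some $p$, where $p$ is $v$ or an ancestor of $v$. By (b), $\boldsymbol x\in P_p$, and hence $p\ne v$. As $r$ precedes $p$, the weight of $\boldsymbol x$ has not grown since $p$ was left. For each $p$, these examples weigh at most $\boldsymbol w^p(P_p)$, which is less than $2\gamma$ by (5).

There are at most $s-1$ ancestors, and $\boldsymbol w(P_v)<2\gamma$ by (5). Therefore

$$\boldsymbol w(W_v)\ge1-2\gamma-\frac14-(s-1)\Big(\frac1{8s}+2\gamma\Big)\ge\frac38 .$$

If $v$ has length $s$, it lies in the subtree of an elder sibling of $v'$, so $P_{v'}\supseteq W_v$. Otherwise $v'=(v,1)$, and $P_{v'}$ contains all of $W_v$ except its lightest colour. In both cases $\boldsymbol w(P_{v'})\ge\frac78\cdot\frac38>\frac14\ge2\gamma$, and (5) applies. □

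The second lemma treats every set of hypotheses that the booster might keep.

**Lemma 4.** *Fix any colours $c_v$ and any nonempty set $R$ of nodes. With probability at least twice (4) over $\boldsymbol x$, there is $v\in R$ such that $\boldsymbol x\in W_v$ and $\boldsymbol x\in Z_r$ for all $r\in R\setminus\{v\}$. This event is independent of $(y,z)$.*

**Proof.** We walk down from the empty word, keeping a word $q$ that is a proper prefix of some member of $R$. If a child of $q$ belongs to $R$, the walk *stops*. Otherwise, let $I_q$ be the nonempty set of letters $i$ such that the subtree of $(q,i)$ meets $R$. If $A_{|q|+1}\cap I_q$ is a singleton $\{i\}$, the walk moves to $(q,i)$. If not, it *fails*.

There is $k\in[L]$ for which $\pi=2^{-k}$ satisfies $1/2\le\pi|I_q|<1$. Given the past, each move therefore succeeds with probability at least

$$\frac1L\,|I_q|\,\pi(1-\pi)^{|I_q|-1}\ge\frac1{2eL}\ge\frac1{6L}.$$

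At most $s-1$ moves are needed, so the walk stops with probability at least $(6L)^{-(s-1)}$.

Suppose that it stops at $q$, and let $v=(q,j^*)$ be the last child of $q$ that belongs to $R$. With conditional probability $1/(16\cdot s\cdot n\cdot8s)$, the observation is special and has $\ell=|v|$, $j=j^*$ and $c=c_v$. Assume this, so that $\boldsymbol x\in W_v$. The singleton condition gives, by induction on the length:

(∗) If $d<\ell$ and $p\in A_1\times\dots\times A_d$ is a prefix of a member of $R$, then $p$ is a prefix of $q$.

By (∗), the only node of $V(\boldsymbol x)$ whose subtree meets $R$ is $v$. Let $r\in R\setminus\{v\}$. It follows that $\boldsymbol x\notin W_r$, and that (c) fails for $r$, because $c=c_v$.

Suppose that (b) holds for $r=(p,i)$. Then $p$ is a proper prefix of a node of $V(\boldsymbol x)$, so it is a prefix of $q$ by (∗). Since $p$ has a child in $R$, the walk stopped there, and $p=q$. Condition (b) now says that $j^*<i$, which contradicts the choice of $j^*$. Hence $\boldsymbol x\in Z_r$.

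Finally, none of the sets $W_r$ and $Z_r$ depends on $y$ or $z$. □

We can now finish the proof of the theorem. By Markov's inequality, the sample satisfies the assumption of Lemma 3 with probability at least $3/4$. After merging repeated hypotheses, the output is then $H=\sum_va_vg_v$. Here unused nodes have coefficient $0$, and unassigned colours are set arbitrarily.

If all coefficients vanish, the true risk is $1/2$. Otherwise, rescale so that $\max_v|a_v|=1$. One of the $N$ intervals $(\lambda^{k+1},\lambda^k]$, $k\in[N]$, contains no $|a_v|$, since the largest coefficient lies in none of them. For this $k$, apply Lemma 4 to $R=\{v:|a_v|>\lambda^k\}$.

On the event of that lemma, each $r\ne v$ has $|a_rg_r(\boldsymbol x)|\le\lambda^{k+1}$. Indeed, either $r\in R$ and $|g_r(\boldsymbol x)|=\zeta$, or $|a_r|\le\lambda^{k+1}$. Thus

$$|yH(\boldsymbol x)-z\gamma a_v|\le N\lambda^{k+1}=\gamma\lambda^k<\gamma|a_v|.$$

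So $yH(\boldsymbol x)$ has the sign of $za_v$, which is negative with conditional probability $1/2$. This gives (4). □

**Corollary 1.** *There are absolute constants $c_1,\varepsilon_0>0$ such that the following holds for all $\gamma\le1/8$ and $\varepsilon\le\varepsilon_0$. For some noise-free problem with $O(1/\varepsilon)$-bit observations and some $\gamma$-weak learner, every booster that obeys the sign rule needs at least*

$$(1/\varepsilon)^{\,c_1\min\{1/\gamma,\ \ln(1/\varepsilon)/\ln\ln(1/\varepsilon)\}}$$

*calls for its linear vote to have true risk at most $\varepsilon$ with probability at least $1/2$.*

**Proof.** Take

$$n=\lfloor\varepsilon^{-1/2}\rfloor,\qquad s=\Big\lfloor\min\Big\{\frac1{8\gamma},\frac{\ln(1/\varepsilon)}{4\ln\ln(1/\varepsilon)}\Big\}\Big\rfloor .$$

Then $256s^2(6L)^{s-1}\le\varepsilon^{-1/4-o(1)}$, uniformly in $\gamma$. For small $\varepsilon$, the bound (4) exceeds $\varepsilon$, so more than $n^s$ calls are needed. □

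With $\gamma=1/\ln(1/\varepsilon)$, this is superpolynomial in $1/\varepsilon$, $1/\gamma$ and the length of the observations. No booster of Fig. 1 with the sign rule therefore has the polynomial guarantee proved for AdaBoost$_{\mathbb R}$ in [10, Theorem 2].

On the same problem, (2) makes AdaBoost$_{\mathbb R}$ consistent after $O(\gamma^{-2}\ln m)$ calls. The weak hypotheses come from a class of at most $N(8s)^s+1$ functions, so the usual VC bound for consistent votes [3] gives true risk $\varepsilon$ with $m$ polynomial in $1/\varepsilon$. This is the $O(\ln^3(1/\varepsilon))$ bound quoted in the introduction.

For fixed $\gamma$, one may instead take $s=\lfloor1/(8\gamma)\rfloor$ and $n=\varepsilon^{-1+o(1)}$. The lower bound becomes $\varepsilon^{-s+o(1)}$ calls.

### 3.3. Exponential updates are optimal under every cap

We now show that the exponent of Lemma 2 cannot be improved, for any cap and any margin level $\theta\in[0,\gamma)$. No regularity of $F$ is assumed.

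**Theorem 2.** *Fix a cap $F$, numbers $0\le\theta<\gamma<1$ and $\xi>0$, and let $E$ be given by (3). For every sufficiently large $T$ and every sample of $m\ge e^{(E+\xi)T}$ examples with distinct observations, there is a randomized $\gamma$-weak learner with the following property. Against any booster obeying $F$, with probability at least $0.9$, all $\mu_t$ lie in $[\gamma,\gamma+\xi]$ and*

$$\nu_\theta(\boldsymbol a)\ge e^{-(E+\xi)T}\qquad\text{for all }\boldsymbol a\in\mathbb R^T.$$

**Proof.** For $\beta\in(-1,1)$, let $K_\gamma(\beta)$ be the Kullback–Leibler divergence of a $\pm1$ coin of mean $\beta$ from one of mean $\gamma$. A *coin move* is a pair $(\beta,K_\gamma(\beta))$. A *forced move* is a pair $(\beta,\ln F(\beta))$ with $F(\beta)<\infty$. The Gibbs variational formula gives $\Lambda(\alpha)=\min_\beta\{K_\gamma(\beta)+\alpha\beta\}$. Hence

$$\min\{\Lambda(\alpha),C(\alpha)\}=\inf_{\text{moves }(\beta,k)}(k+\alpha\beta). \tag{6}$$

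**Lemma 5.** *There are finitely many moves $(\beta_r,k_r)$, $r\in[J]$, and positive shares $\rho_r$ summing to $1$, such that $\sum_r\rho_r\beta_r<\theta$ and $\sum_r\rho_rk_r<E+\xi/2$.*

**Proof.** Otherwise the convex hull of the moves misses the open quadrant $\{\beta<\theta,\ k<E+\xi/2\}$. Separation gives $\alpha,\eta\ge0$, not both zero, with $\alpha\beta+\eta k\ge\alpha\theta+\eta(E+\xi/2)$ for every move. Some coin moves have $\beta<0\le\theta$, so $\eta>0$. Dividing by $\eta$ contradicts (3) and (6). □

Choose $\delta\in(0,\xi/4]$ so small that $\gamma'=\gamma+2\delta<1$ and the inequalities of Lemma 5 remain true when $K_\gamma$ is replaced by $K_{\gamma'}$. From now on the costs $k_r$ refer to $\gamma'$. Let $B$ be the set of values $\beta_r$ of the chosen forced moves.

*Random words.* Each example independently generates a word in $[-1,1]^T$, as follows. In every round it tosses a $\pm1$ coin of mean $\gamma'$. If it is not already following a script, it starts the *script* $(\beta,d)\in B\times[T]$ with probability $T^{-3}F(\beta)^{-d}$, and starts none with the remaining probability. That script writes $\beta$ for $d$ rounds, beginning with the current one and truncated at round $T$. Outside scripts, the example writes its coin. The probability of starting a script in a given round is at most $J/T^2$.

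Put $p=e^{-(E+\xi/2)T}$ and $\mathcal A_{\boldsymbol a}=\{\boldsymbol\omega:\boldsymbol a\cdot\boldsymbol\omega\le\theta\|\boldsymbol a\|_1\}$.

**Lemma 6.** *For large $T$, every $\mathcal A_{\boldsymbol a}$ contains the random word with probability at least $p$.*

**Proof.** Cut $[T]$ into $J$ consecutive segments of lengths $T_r=\rho_rT+O(1)$. Let $\mathcal Q$ be the set of words of the following form. On the segment of a forced move, the word is constantly $\beta_r$. On the segment of a coin move, it has $\lfloor T_r(1+\beta_r)/2\rfloor$ letters $+1$, and its other letters are $-1$. For large $T$, each word of $\mathcal Q$ has sum at most $\theta T$.

For $\boldsymbol\omega\in\mathcal Q$, let $\pi(\boldsymbol\omega)$ be the product of $1/F(\beta_r)$ over its forced positions and of $(1+\gamma'\omega_t)/2$ over its coin positions. By Stirling's formula,

$$\sum_{\boldsymbol\omega\in\mathcal Q}\pi(\boldsymbol\omega)=\exp\Big(-T\sum_r\rho_rk_r-O(\ln T)\Big).$$

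Any cyclic shift of $\boldsymbol\omega$ can be written with at most $J+1$ scripts. For large $T$, it is therefore generated with probability at least $\frac12T^{-3(J+1)}\pi(\boldsymbol\omega)$.

The average inner product of $\boldsymbol a$ with the $T$ cyclic shifts of $\boldsymbol\omega$ is $(\sum_ta_t)(\sum_t\omega_t)/T$. If $\sum_ta_t\ge0$, this is at most $\theta\|\boldsymbol a\|_1$, so each $\boldsymbol\omega\in\mathcal Q$ has a shift in $\mathcal A_{\boldsymbol a}$. A word is a shift of at most $T$ members of $\mathcal Q$. Thus $\mathcal A_{\boldsymbol a}$ has probability at least $\exp(-T\sum_r\rho_rk_r-O(\ln T))\ge p$, uniformly in $\boldsymbol a$.

If $\sum_ta_t<0$, apply the same argument to the $\pm1$ words with nonnegative sum, generated by coins alone. Their total $\pi$-mass is at least $1/2$, which gives probability at least $1/(4T)\ge p$. □

*The weak learner.* An example is *released*, permanently, in the first round in which its weight exceeds $1/T$. At most $T^2$ examples are ever released. In round $t$, set $y_ih_t(\boldsymbol x_i)=\gamma'$ for released examples. For the others, set it to the $t$-th letter of their word. Return this hypothesis if $h_t^\star=1$ and $\mu_t\in[\gamma,\gamma+\xi]$. Otherwise *give up*, and return the labels from then on. This is a $\gamma$-weak learner.

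We claim that it gives up with probability $o(1)$. The weights $\boldsymbol w_t$ are chosen independently of the fresh randomness of round $t$. Hence each of the following events has probability $1-o(1)$, uniformly over boosters.

1. In every round, the sum of $w_{t,i}(\mathrm{coin}_{t,i}-\gamma')$ over the unreleased examples has absolute value at most $\delta$. Their squared weights sum to at most $1/T$, so Hoeffding's inequality bounds the failure probability by $2Te^{-\delta^2T/2}$.

2. The variable
$$Y=\sum_{r=1}^T\sum_{i=1}^m\sum_{(\beta,d)}w_{r,i}\,F(\beta)^d\;I[\,i\text{ starts }(\beta,d)\text{ in round }r\,]$$
is at most $\delta/2$. Indeed $\mathbf EY\le T\cdot JT\cdot T^{-3}=J/T$.

3. At least $m/2>T^2$ examples never start a script. Each example starts one with probability at most $J/T$, so Markov's inequality applies.

Assume these events, and suppose that the weak learner has not given up before round $t$. By the third event, $h_t^\star=1$. If an unreleased example is following a script $(\beta,d)$ started in round $r$, then (1) gives

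$$w_{t,i}\le F(\beta)^{t-r}w_{r,i}\le F(\beta)^dw_{r,i}.$$

Such examples weigh at most $Y$ in total. Therefore $|\mu_t-\gamma'|\le\delta+2Y\le2\delta$, and the weak learner does not give up in round $t$. This proves the claim.

*All votes at once.* Split the sample into $\lfloor m/M\rfloor$ groups of size $M=\lceil c_0(T/p)\ln(1/p)\rceil=O(T^2/p)$, ignoring the remainder. By Fact 1, Lemma 6 and Markov's inequality, with probability at least $0.98$, at least half of the groups have a word in every $\mathcal A_{\boldsymbol a}$. If the weak learner never gives up, discounting the released examples gives

$$m\,\nu_\theta(\boldsymbol a)\ge\frac m{4M}-T^2\qquad\text{for all }\boldsymbol a.$$

Since $mp\ge e^{\xi T/2}$, the right-hand side is at least $mp\,e^{-\xi T/2}=me^{-(E+\xi)T}$ for large $T$. □

### 3.4. Discussion

#### 3.4.1. How far the update of AdaBoost$_{\mathbb R}$ can be lowered

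Take $\theta=0$. The exponent given by (2) is $E^\star=-\frac12\ln(1-\gamma^2)$. Define

$$G_\gamma(b)=(1+\gamma)^{-\frac{1+b}2}(1-\gamma)^{-\frac{1-b}2},\qquad \Upsilon(\gamma)=\frac{-\ln(1-\gamma^2)}{\ln\frac{1+\gamma}{1-\gamma}}=\frac\gamma2+O(\gamma^3).$$

Lemma 2 of [10] says that the multiplier $(1-\gamma b)/(1-\gamma^2)$ is at least $G_\gamma(b)$. Every cap that permits the exponent $E^\star$ must satisfy the same inequality.

**Corollary 2.** *For linear votes and worst-case $\gamma$-weak learners, the optimal exponent under a cap $F$ equals $E^\star$ iff $F(b)\ge G_\gamma(b)$ for every $b\in[-1,1]$. With threshold $\tau$, it equals $E^\star$ iff $\tau\ge\Upsilon(\gamma)$. For $0<\tau<\Upsilon(\gamma)$ it equals $\tau\alpha_\tau$, where $\alpha_\tau$ is the positive root of $\Lambda(\alpha)=\tau\alpha$.*

**Proof.** By Lemma 2 and Theorem 2, the optimal exponent is $E$. The function $\Lambda$ is strictly concave, with maximum $E^\star$ at $\alpha^\star=\frac12\ln\frac{1+\gamma}{1-\gamma}$. So $E=E^\star$ iff $C(\alpha^\star)\ge E^\star$, that is, iff $F(b)\ge e^{E^\star-\alpha^\star b}=G_\gamma(b)$ for all $b$.

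For threshold $\tau$ we have $C(\alpha)=\tau\alpha$, and $\Upsilon(\gamma)=E^\star/\alpha^\star$. If $0<\tau<\Upsilon(\gamma)$, then $\alpha_\tau>\alpha^\star$. The minimum in (3) then increases up to $\alpha_\tau$ and decreases after it. □

As $\gamma\to0$ with $\tau/\gamma$ fixed in $(0,1/2)$, the expansion $\Lambda(\gamma x)=\gamma^2(x-x^2/2)+O(\gamma^4)$ gives

$$E\sim2\tau(\gamma-\tau),\qquad\text{compared with}\qquad E^\star\sim\gamma^2/2 .$$

The critical threshold can be reached without knowing $\gamma$. Apply Lemma 1 with $f_i=G_{\mu_t}(b_{t,i})$, and keep the leveraging coefficients of AdaBoost$_{\mathbb R}$. This is the closed-form exponential update of [15], with Lemma 1 in place of normalization. Multiplying the lower bounds of Lemma 1 over the rounds gives (2), and a weight grows only if $b_{t,i}<\Upsilon(\mu_t)$.

Conversely, the proof of Theorem 2 uses the cap only in rounds with $\mu_t\in[\gamma,\gamma+\xi]$. A threshold that depends continuously on $\mu_t$ is therefore subject to the same limit.

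The function $\Upsilon$ is already known as the tight guarantee on the asymptotic margin of AdaBoost [11,12,13]. Here it appears as a constraint on all boosters of Fig. 1.

#### 3.4.2. Nonlinear votes

The linearity of the vote cannot be dropped from our lower bounds. It is enough to transform each weak hypothesis separately.

**Theorem 3.** *There is an update under which a weight grows iff $b_{t,i}\le0$, and there are odd functions $\varphi_\mu$, with the following property. Whenever all $\mu_t\in(0,1)$, the vote $H=\sum_t\varphi_{\mu_t}(h_t/h_t^\star)$ has empirical risk at most $\prod_t\sqrt{1-\mu_t^2}$.*

**Proof.** Let $f_\mu(b)=(1-\mu b)/(1-\mu^2)$, except that $f_\mu(b)=1$ for $0<b<\mu$. This only lowers the multiplier of AdaBoost$_{\mathbb R}$, so Lemma 1 applies. Also, $f_\mu(b)>1$ iff $b\le0$. Checking the cases $b=0$, $0<|b|<\mu$ and $|b|\ge\mu$ gives

$$f_\mu(b)f_\mu(-b)\ge\frac1{1-\mu^2}.$$

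Put $\varphi_\mu(b)=\frac12\ln(f_\mu(-b)/f_\mu(b))$. Then $f_\mu(b)\ge e^{-\varphi_\mu(b)}/\sqrt{1-\mu^2}$. Multiplying over the rounds yields

$$e^{-y_iH(\boldsymbol x_i)}\le m\,w_{T+1,i}\prod_t\sqrt{1-\mu_t^2},$$

and we average over $i$. □

#### 3.4.3. Scope

Both lower bounds use weak learners that remember past calls. We do not claim them for a weak learner that always returns the best hypothesis of a fixed class.

Theorem 1 also uses a very small confidence $\zeta$. Any smaller positive value works, so $\zeta$ can be a power of two whose exponent has $O(s\ln n+\ln\ln(1/\gamma))$ bits. Small confidences are unavoidable there: if all positive margins exceed a fixed $\tau>0$, the sign rule coincides with threshold $\tau$, and Lemma 2 applies. Theorem 2 uses only finitely many values, which do not depend on $T$ or $m$.

## 4. Conclusion

Raising the weights of some correctly classified examples is necessary for polynomial boosting with linear votes, when the weak learner is real-valued and adversarial. Formula (3) gives the exact error exponent under any cap on weight growth. It shows that the threshold $\mu_t$ of AdaBoost$_{\mathbb R}$ can be lowered to $\Upsilon(\mu_t)$, and no further, without loss in the exponent. We have not determined the exact number of calls needed under the sign rule, which may be larger than the quasi-polynomial bound of Corollary 1.
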